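# High-Dimensional Post-$L_2$-Boosting: Sharp Rates and the Failure of Sure Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-$L_2$Boosting refits by least squares the variables that $L_2$Boosting has selected. It was introduced by Luo, Spindler and Kueck, who state that it converges at the LASSO rate $s\log p/n$ under sparse eigenvalue and beta-min conditions. We show that this statement is false, and we find the exact rate for locally correlated designs. For every step size there are well-conditioned designs, with coefficients of order one and $s\log p/n\to0$, on which boosting selects order $n$ irrelevant variables before the last relevant one. The refit is then inconsistent at every stopping time. For Gaussian designs whose correlations decay exponentially on a $D$-dimensional lattice, the worst-case rate is $s(\log p+\log^Dn)/n$ with the refit and $s\log p\,\log^Dn/n$ without it. The upper bounds use a feasible stopping rule and need neither a beta-min nor an incoherence condition. Thus, for serially correlated regressors, one refit raises boosting to the LASSO rate, which it otherwise misses. For polynomial $p$ this already fails in dimension two.

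## 1. Introduction

This paper concerns the variables selected by $L_2$Boosting and the least squares estimator built on them. $L_2$Boosting (Friedman, 2001; Bühlmann and Yu, 2003) repeatedly updates the coefficient of the regressor most correlated with the residual. Without noise it is known as matching pursuit (Mallat and Zhang, 1993) or the pure greedy algorithm (PGA).

Luo, Spindler and Kueck (2016), henceforth LSK, raise two questions about this algorithm (BA): how fast it converges in sparse models, and which variables it selects. Their bound for BA is slower than the LASSO rate. In analogy with post-LASSO (Belloni and Chernozhukov, 2013), they propose one least squares refit at the end (post-BA). Their Section 4.3 states that BA finds all $s$ relevant variables within $O(s)$ steps, so that post-BA has the LASSO rate. It also suggests that intersecting runs from several starting values might give sure screening.

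Our first result is that, under their assumptions, post-BA need not even be consistent (Theorem 1). Our second is that, for locally correlated regressors, its rate is governed by the dimension $D$ of the index set (Theorems 2 and 3). For bounded coefficients and unit noise variance, the worst-case squared prediction errors are as follows.

| Design | BA | post-BA | LASSO |
|---|---|---|---|
| Serial correlation | $s\log p\,\log n/n$ | $s\log p/n$ | $s\log p/n$ |
| Lattice of dimension $D$ | $s\log p\,\log^Dn/n$ | $s(\log p+\log^Dn)/n$ | $s\log p/n$ |

Both results come from a description of the selected set. Each time the largest residual correlation is halved, false selections can advance a constant distance through the correlation graph, and they cannot travel faster. BA pays $\log p/n$ for each false selection. The refit pays only $1/n$, but it pays for all of them.

Bühlmann (2006) proved consistency of BA in high dimensions. Su, Li and Liu (2026) obtain an $\ell_1$-type rate for the boosting flow, assuming that its $\ell_1$ norm stays comparable to that of the signal. Under coherence conditions the algorithm selects only relevant variables (Gribonval and Vandergheynst, 2006; Champion et al., 2014). Slow convergence for general dictionaries is studied by DeVore and Temlyakov (1996), Livshitz and Temlyakov (2003), and Klusowski and Siegel (2023). The closest negative result is that of Vogt (2018), where boosting misses the support under a restricted nullspace property. The smallest sparse eigenvalue of order $s+1$ of his normalized design tends to zero, so the assumptions of LSK exclude it.

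Algorithms that refit *during* the run behave differently. Orthogonal boosting has optimal rates and screening properties (Zhang, 2011; Ing and Lai, 2011; Ing, 2020; Stankewitz, 2022), and Kueck et al. (2023) analyze an iterated form of post-BA. Our counterexamples do not concern those procedures.

Section 2 defines the estimators. Section 3 gives three deterministic lemmas on the selected variables. Section 4 contains the main results, and Section 5 concludes. All proofs are in the appendices.

**Notation.** For $u,w\in\mathbb R^n$ let $\langle u,w\rangle_n=u'w/n$, with norm $\|\cdot\|_{2,n}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_j$ is the $j$th coordinate vector. Absolute values of vectors and matrices, and inequalities between them, are entrywise. $P_S$ projects onto the span of the columns $X_j$, $j\in S$. The letters $c,C$ denote positive constants that may change from line to line.

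## 2. Boosting and the Least Squares Refit

Consider the model $Y=X\beta+\varepsilon$, where $X$ is $n\times p$. Put
$$\hat\Sigma=X'X/n,\qquad \xi=X'\varepsilon/n,\qquad \lambda_n=2\sigma\sqrt{\log p/n},$$
where $\sigma^2$ is the noise variance.

### 2.1 $L_2$Boosting

**Algorithm 1.** Fix a step size $\nu\in(0,1]$ and set $\beta^0=0$. For $m=0,1,\dots$:

1. Compute $U^m=Y-X\beta^m$ and $g^m=X'U^m/n$.
2. Select any $j^m$ that maximizes $|g_j^m|/\hat\Sigma_{jj}^{1/2}$.
3. Set $\beta^{m+1}=\beta^m+a_m\mathbf e_{j^m}$, where $a_m=\nu g^m_{j^m}/\hat\Sigma_{j^mj^m}$.

Write $\alpha^m=\beta-\beta^m$ and $V^m=X\alpha^m$. We call $\gamma_m=\|g^m\|_\infty$ the *level* of step $m$, and set
$$\tau(\ell)=\min\{m:\gamma_m\le\ell\}.$$
Each step lowers $\|U^m\|_{2,n}^2$ by $\nu(2-\nu)\max_j(g_j^m)^2/\hat\Sigma_{jj}$, so $\tau(\ell)$ is finite for $\ell>0$.

If $|\hat\Sigma_{jj}-1|\le0.01$ for all $j$, then
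$$\operatorname{sign}(a_m)\,g^m_{j^m}\ge0.99\gamma_m,\qquad 0.98\nu\gamma_m\le|a_m|\le1.02\nu\gamma_m.\tag{1}$$
If also $\gamma_m\ge4\|\xi\|_\infty$, then, as in LSK, the prediction error decreases:
$$\|V^m\|_{2,n}^2-\|V^{m+1}\|_{2,n}^2=a_m\{(2-\nu)g^m_{j^m}-2\xi_{j^m}\}\ge|a_m|\gamma_m/3.\tag{2}$$

Fix $c_u\ge100$. Our upper bounds use the stopping time
$$\hat m=\min\Big\{m:\ \max_j|g_j^m|/\hat\Sigma_{jj}^{1/2}<\sqrt{c_u\log p/n}\,\|U^m\|_{2,n}\Big\}.\tag{3}$$
For $\nu=1$ this is the variance ratio rule of LSK.

### 2.2 Post-$L_2$Boosting

Let $\hat T^m=\{j^0,\dots,j^{m-1}\}$, and let $\tilde\beta^m$ be a least squares estimator on these variables. Its error is
$$R_m:=\|X(\tilde\beta^m-\beta)\|_{2,n}^2=\|(I-P_{\hat T^m})X\beta\|_{2,n}^2+\|P_{\hat T^m}\varepsilon\|_{2,n}^2.\tag{4}$$

## 3. New Selection Results for the Pure Greedy Algorithm

### 3.1 Assumptions

The first four assumptions are those of LSK, with Gaussian errors.

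**A.1 (Sparsity).** $T=\operatorname{supp}(\beta)$ has at most $s$ elements, where $s\ge1$.

**A.2 (Sparse eigenvalues).** The design is fixed, with centered columns of unit empirical norm. All principal submatrices of $\hat\Sigma$ of order at most $M_0$ have their eigenvalues in $[1/B,B]$.

**A.3 (Noise).** $\varepsilon\sim N(0,\sigma^2I_n)$, independently of $X$.

**A.4 (Beta-min).** $\underline\beta\le|\beta_j|\le\overline\beta$ for $j\in T$, with constants $\underline\beta,\overline\beta>0$.

Our positive result replaces A.2 and A.4 by the following condition.

**A.5 (Local correlation in dimension $D$).** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma)\ge1/B$. For some pseudometric $d$ on $\{1,\dots,p\}$, some $D\geq1$, and all $j$ and $t\ge0$,
$$\sum_k|\Sigma_{jk}|e^{d(j,k)}\le B,\qquad \#\{k:d(j,k)\le t\}\le B(1+t)^D.$$

**Comment 3.1.** The algorithm does not need to know $d$, and $B$ may be large. The case $D=1$ includes well-conditioned banded matrices. It also includes $\Sigma_{jk}=\rho^{|j-k|}$ for every $|\rho|<1$, and hence the designs simulated by LSK.

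### 3.2 How far the selection can spread

Let $h^m=g^m-\Sigma\alpha^m=\xi+(\hat\Sigma-\Sigma)\alpha^m$. For $\vartheta>0$, define the energy near variable $i$ by
$$\mathcal E_i^m=(W_i\alpha^m)'\,\Sigma\,(W_i\alpha^m),\qquad W_i=\operatorname{diag}\big(e^{-\vartheta d(i,k)}\big)_{k\le p}.$$

**Lemma 1 (Local energy).** Let $\Sigma$ be as in A.5, and suppose that (1) holds. There are $C,\vartheta>0$, depending only on $B$ and $D$, with the following properties. The row sums of $|\Sigma^{-1}|$ are at most $C$. Moreover, for a nonrandom matrix $Q\ge0$ with row and column sums at most $1.01$, and for all $i$ and $m$,
$$\mathcal E_i^{m+1}\le\mathcal E_i^m-e^{-2\vartheta d(i,j^m)}\,|a_m|\,\big\{0.9\gamma_m-2(Q|h^m|)_{j^m}\big\}.\tag{5}$$

For the PGA we have $h^m=0$, so every local energy decreases at every step. A variable selected at level $\gamma$ therefore lies within distance $O(\log(e+\|\beta\|_\infty/\gamma))$ of $T$.

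The exponential weights are borrowed from Combes and Thomas (1973) and Agmon (1982). The bound on $\Sigma^{-1}$ is classical (see Jaffard, 1990).

### 3.3 A design on which it spreads that far

Take a finite rooted forest of depth at most $H$, with at most $\Delta$ children per vertex. Write $v^-$ and $v^{--}$ for the parent and grandparent of $v$. Let $e_v^1,e_v^2,z_v$, over all vertices $v$, be orthonormal vectors. For a small $\eta>0$, put $b=\eta^4$ and
$$f_v=e_v^1+e_v^2-b\sum_{w:\,w^-=v}e_w^1-b^2\sum_{w:\,w^{--}=v}e_w^2+\eta^6z_v.$$
The *forest system* has the regressors $e_v^1$, $e_v^2$ and $f_v/\|f_v\|$ at each vertex. Its signal is
$$u^0=\sum_{o\text{ a root}}\Big(e_o^1+e_o^2+b\sum_{w:\,w^-=o}e_w^2\Big).$$
Each tree has at most $\Delta+2$ relevant regressors, and every $f_v$ is irrelevant. Regressors more than two edges apart are orthogonal.

The next definition allows for noise and for other regressors.

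**Definition 1.** An *$\eta$-run* consists of residuals $u^0,\dots,u^{\bar m}$ and levels $\gamma_0,\dots,\gamma_{\bar m}>0$ such that:

- $|\langle u^m,x\rangle|\le(1+\eta)\gamma_m$ for every $m\le\bar m$ and every forest regressor $x$.
- For $m<\bar m$, either $u^{m+1}=u^m$, or $u^{m+1}=u^m-a_mx$ for a forest regressor $x$, where $0<|a_m|\le(1+\eta)\gamma_m$ and $\operatorname{sign}(a_m)\langle u^m,x\rangle\ge(1-\eta)\gamma_m$.

We define $\tau(\ell)$ from these levels, and write $t_v$ for the current fitted coefficient of $f_v$.

**Lemma 2 (Spreading).** For each $\Delta$ there are $\eta,B>0$ such that the Gram matrix of the forest system has its spectrum in $[1/B,B]$ and the following holds. Let $\ell_H=\eta^{5H+10}$, and consider an $\eta$-run with $\tau(\ell_H)\le\bar m$.

(a) Every $f_v$ is selected before time $\tau(\ell_H)$.

(b) If all levels are at least $\ell$, then $|t_v|\ge\ell$ for every $v$ at all times in $[\tau(\ell_H),\bar m]$.

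**Comment 3.2.** While $t_v$ is small, $f_v$ is selected only if the residual contains both $e_v^1$ and $e_v^2$. The parent's false selection supplies the first component and the grandparent's supplies the second. Later the algorithm corrects those two mistakes, but at different times. The corrections are then absorbed by $e_v^1$ and $e_v^2$ separately, so they do not undo the mistake at $v$.

### 3.4 A design that hides a relevant variable

Given $\nu$, choose $\rho\in(0,1/2)$ and nonzero $b_1,b_2$ such that
$$\rho(b_1+b_2)=1-\nu,\qquad |b_1+\rho\nu|<1,\qquad |b_2+\rho\nu|<1.\tag{6}$$
Such values exist near $\rho=1/2$, $b_1=b_2=1-\nu$.

For an integer $k$, let $\kappa=1/(2\sqrt k)$ and $\omega_i=(-1)^i(1+i/k)$ for $1\le i\le k$. Take new orthonormal vectors $e_i^1,e_i^2,z_i,z_*$, and set
$$\varphi_i=\rho(e_i^1+e_i^2)+\sqrt{1-2\rho^2}\,z_i,\qquad X_*=\frac{\kappa}{\sqrt{1-2\rho^2}}\sum_{i=1}^kz_i+\varsigma z_*.$$
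Here $\varsigma$ normalizes $X_*$, and $\varsigma^2\ge1/2$. The *masking system* consists of the following regressors and true coefficients.

| Regressor | $X_*$ | $\varphi_i$ | $e_i^1$ | $e_i^2$ |
|---|---|---|---|---|
| Coefficient | $1$ | $\nu\omega_i-4\kappa$ | $b_1\omega_i+3\kappa/\rho$ | $b_2\omega_i$ |

For large $k$, all these coefficients are bounded away from zero and infinity.

**Lemma 3 (Masking).** The spectrum of the Gram matrix of this system is bounded away from zero and infinity, uniformly in $k$. Suppose that a standardized design contains the system, orthogonally to its other columns, and that $\|\xi\|_\infty<1/(2k)$. There is $C=C(\nu)$ such that, for $k\ge C$, the regressor $X_*$ is not selected before time $\tau(C/\sqrt k)$.

It is well known that a relevant variable can be marginally uncorrelated with the response (Fan and Lv, 2008). In Lemma 3 this cancellation persists while the other coefficients are being fitted.

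## 4. Main Results

### 4.1 Post-$L_2$Boosting under sparse eigenvalue conditions

**Theorem 1.** Fix $\nu\in(0,1]$ and $\sigma>0$. There are positive constants $\theta,c,B,\underline\beta,\overline\beta$ with the following property. Let $n\le p\le\exp(n^{\theta/2})$, and let $N=N_n\to\infty$ be integers with $N\le n/16$. For large $n$ there is a model satisfying A.1–A.4, with
$$s\le N^{1-\theta},\qquad M_0\ge cn/\log p,$$
in which, with probability tending to one:

(a) some relevant regressor is not selected until $N$ irrelevant regressors have been selected;

(b) $\displaystyle\inf_{m\ge0}R_m\ge\min\Big\{\frac12,\frac{\sigma^2N}{2n}\Big\}$.

Both statements hold simultaneously for all starting values $\beta^0$ that vanish on the first $\lfloor n/2\rfloor$ coordinates, with the same regressors in (a).

For $N=\lfloor n/16\rfloor$, post-BA is inconsistent even with oracle stopping. In the same model $M_0/s\to\infty$. Hence LASSO (Bickel, Ritov and Tsybakov, 2009) and orthogonal boosting (Zhang, 2011) have error $O_P(s\log p/n)=O_P(n^{-\theta/2})$.

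**Comment 4.1.** Theorem 1 disproves the lemma in Section 4.3 of LSK. Its proof uses that a relevant variable $j$ that has not yet been selected has residual correlation of order $|\beta_j|$. Lemma 3 shows that A.2 does not imply this.

The lemma can be repaired by assuming, in addition, that $M_0/s$ is large and that the inverses of the submatrices in A.2 have bounded absolute row sums. By (2), any small constant level $\ell$ is reached in $O(s)$ steps. At that time $\|\alpha^m\|_\infty\le C(\ell+\lambda_n)<\underline\beta$, so $T\subset\hat T^m$.

**Comment 4.2.** Intersecting runs from the starting values in Theorem 1 does not give useful screening. However the runs are stopped, the intersection either misses a relevant variable or contains $N$ irrelevant ones.

### 4.2 Post-$L_2$Boosting with local correlations

**Theorem 2.** Suppose that A.1, A.3 and A.5 hold and that $p\ge n$. Let $L=\log(e+\|\beta\|_\infty/\lambda_n)$. There are $c_0,C>0$, depending only on $B,D,\nu,c_u$, such that if
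$$sL^{5D+3}\log p\le c_0n,$$
then, with probability at least $1-Cp^{-1/2}$,
$$R_{\hat m}\le C\sigma^2\frac{s(\log p+L^D)}{n},\qquad \|V^{\hat m}\|_{2,n}^2\le C\sigma^2\frac{sL^D\log p}{n}.$$

If $\|\beta\|_\infty/\sigma$ is at most polynomial in $n$, then $L=O(\log n)$. For $D=1$, post-BA then has the LASSO rate. The required sample size is linear in $s$ up to logarithms.

For the lower bounds, let $G$ be an infinite, connected, vertex-transitive graph of finite degree $\Delta$. Let $\operatorname{vol}(t)$ be the number of vertices in a ball of radius $t$. A *design on $G$* has independent $N(0,\Sigma)$ rows with unit variances. Its regressors are placed on the vertices, at most three at each, and regressors more than two edges apart are independent.

**Theorem 3.** Fix $G$, $\nu\in(0,1]$ and $\sigma=1$. There are $\theta,c,B>0$ with the following property. Let $n^2\le p\le\exp(n^\theta)$ and $\Delta+3\le s\le n^\theta$. For large $n$ there are a design on $G$ with spectrum in $[1/B,B]$ and an $s$-sparse $\beta$ with $\|\beta\|_\infty=1$ such that, under A.3 and with probability tending to one,
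$$\inf_{m\ge0}R_m\ge c\,\frac{s\operatorname{vol}(\theta\log n)}{n},\qquad \inf_{m\ge0}\|V^m\|_{2,n}^2\ge c\,\frac{s\operatorname{vol}(\theta\log n)\log p}{n}.$$

**Comment 4.3.** For $G=\mathbb Z^D$ these designs satisfy A.5, and $\operatorname{vol}(\theta\log n)\asymp\log^Dn$. Moreover, no estimator improves on $s\log(p/s)/n$ in the worst case (Raskutti, Wainwright and Yu, 2011). Both bounds of Theorem 2 are therefore sharp in the parameter range of Theorem 3. This gives the table in the introduction.

**Comment 4.4.** In that range, let $p$ be polynomial in $n$ and let $\|\beta\|_\infty\le1$. Then post-BA has the LASSO rate for all uniformly well-conditioned designs on $G$ *if and only if* $\operatorname{vol}(t)=O(t)$. If $G$ has exponential growth, post-BA loses a power of $n$.

## 5. Conclusion

The final refit removes the shrinkage error of boosting but keeps the variance of every false selection. Under serial correlation there are at most order $s\log n$ false selections, and post-BA attains the LASSO rate while BA does not. In higher dimensions there can be too many. Under sparse eigenvalue conditions alone, they can make post-BA inconsistent.

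The lower bounds are worst-case statements. Their condition number is a large constant, and $\theta$ is small. We have not determined the best exponent in Theorem 1.

## Appendix A. Proofs for Section 3

### Proof of Lemma 1

For $\vartheta\le1$, let $\Lambda_{jk}=|\Sigma_{jk}|(e^{\vartheta d(j,k)}-1)$. By convexity, the row and column sums of $\Lambda$ are at most $\vartheta B$. The weights $w_k=e^{-\vartheta d(i,k)}$ satisfy $|w_k/w_j-1|\le e^{\vartheta d(j,k)}-1$. Hence $W_i\Sigma W_i^{-1}-\Sigma$ has operator norm at most $\vartheta B$.

First take $\vartheta=1/(2B^2)$. For every vector $\alpha$,
$$|\alpha_i|\le\|W_i\alpha\|\le2B\|W_i\Sigma\alpha\|\le C\|\Sigma\alpha\|_\infty,$$
because the volume bound in A.5 bounds $\sum_kw_k^2$. This bounds the row sums of $|\Sigma^{-1}|$, and by symmetry its column sums.

Now decrease $\vartheta$ until $\Lambda|\Sigma^{-1}|$ has row and column sums at most $0.01$, and put $Q=I+\Lambda|\Sigma^{-1}|$. Since $\alpha^m=\Sigma^{-1}(g^m-h^m)$, for $j=j^m$ we have
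$$\big|w_j^{-1}(\Sigma W_i\alpha^m)_j-g_j^m\big|\le|h_j^m|+(\Lambda|\alpha^m|)_j\le0.01\gamma_m+(Q|h^m|)_j.$$
Insert this and (1) into
$$\mathcal E_i^{m+1}-\mathcal E_i^m=-2a_mw_j(\Sigma W_i\alpha^m)_j+a_m^2w_j^2.$$
As $2(0.99-0.01)-1.02\ge0.9$, we obtain (5). ∎

### Proof of Lemma 2

In this proof, $C$ and $O(\cdot)$ depend only on $\Delta$. The number $\eta$ is chosen small in terms of these constants.

If $u=\sum_v(c_v^1e_v^1+c_v^2e_v^2+t_vf_v)$, its $z$-components give $\|t\|\le\eta^{-6}\|u\|$, and then $\|c\|\le\|u\|+C\|t\|$. This bounds the spectrum from below. Bounded absolute row sums bound it from above.

For the current residual $u$ and level $\gamma$, write $r_v^i=\langle u,e_v^i\rangle$. Then $|r_v^i|\le(1+\eta)\gamma$ and
$$\langle u,f_v\rangle=r_v^1+r_v^2-\eta^{12}t_v+O(b\gamma),\qquad 2\le\|f_v\|^2\le2+O(b^2).\tag{7}$$
In particular, $|t_v|\le C\eta^{-12}\gamma$.

Increasing $t_v$ by $\mu$ lowers $r_v^1$ and $r_v^2$ by $\mu$. It raises $r^1$ by $b\mu$ at each child, and $r^2$ by $b^2\mu$ at each grandchild. Give each root a fictitious parent and grandparent, with constant values $t=b^{-1}$ and $t=b^{-2}$. Then, until the first step at $v$,
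$$r_v^1=bt_{v^-},\qquad r_v^2=b^2t_{v^{--}}.\tag{8}$$
Let $F_v(I)$ denote the total variation of $t_v$ over an interval of steps $I$.

**Step 1: a bound valid at all times.** Let $E_v=(r_v^1)^2+(r_v^2)^2+\eta^{12}t_v^2$. This is the squared norm of the projection of $u$ onto the span of $e_v^1,e_v^2,z_v$.

A step of size $a$ at $v$ changes $E_v$ by at most
$$-2|a|(1-O(\eta))\gamma+a^2\le-|a|\gamma/2.$$
A step at $v^-$ or $v^{--}$ raises it by at most $Cb|a|\gamma$. Other steps leave it unchanged.

Let $v_0=v,v_1,\dots$ be the path from $v$ to its root, and set $\bar E_v=\sum_k2^{-k}E_{v_k}$. For small $b$, this sum never increases, and each step at $v$ lowers it by at least $|a|\gamma/2$. At time $\tau(\ell)$ it is at most $C\eta^{-12}\ell^2$. Hence the steps at $v$ between $\tau(\ell)$ and $\tau(\ell/2)\wedge\bar m$ have total size at most $C\eta^{-12}\ell$. Summing over successive halvings gives
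$$F_v\big([\tau(\ell),\bar m)\big)\le C\eta^{-12}\ell.\tag{9}$$
The bound on $\bar E_v$ also shows that, from time $\tau(\ell)$ on,
$$|r_v^i|\le C\eta^{-6}\ell,\qquad |a|\le C\eta^{-6}\ell\ \text{ for every step at }v.\tag{10}$$

**Step 2: moving $t_v$ uses up both components.** Call $v$ *free* at a step if $|t_v|\le\eta^{-11}\gamma$. By (7), the correlation of $f_v/\|f_v\|$ with $u$ is then $(r_v^1+r_v^2)/\sqrt2+O(\eta\gamma)$.

Suppose that $f_v$ is selected at such a step. Then $r_v^1$ and $r_v^2$ both have the sign of the step, and modulus at least $(\sqrt2-1-O(\eta))\gamma\ge0.41\gamma$. The step moves $t_v$ by an amount $\mu\le0.71\gamma$. It therefore lowers each $|r_v^i|$ by at least $\min(\mu,0.11\gamma)\ge\mu/7$.

A step on $e_v^i$ lowers $|r_v^i|$ by at least $|a|/2$. So, if $v$ is free throughout $I$,
$$\begin{aligned}F_v(I)+\sum_{m\in I:\ e_v^1\text{ selected}}|a_m|&\le7\big(|r_v^1|+bF_{v^-}(I)\big),\\ F_v(I)+\sum_{m\in I:\ e_v^2\text{ selected}}|a_m|&\le7\big(|r_v^2|+b^2F_{v^{--}}(I)\big),\end{aligned}\tag{11}$$
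where $r_v^i$ is evaluated at the start of $I$.

Suppose in addition that $I$ starts at $\tau(\ell)$. Since $b^2\eta^{-12}=1/b$, the second line and (9) give the first bound below. Applying that bound to $v^-$ in the first line gives the second:
$$F_v(I)\le C\ell/b,\qquad\text{and}\qquad F_v(I)\le C\ell\ \text{ if }v^-\text{ is also free on }I\text{ or is fictitious}.\tag{12}$$

**Step 3: induction along the tree.** Define recursively
$$A_v=b\,\bar t_{v^-},\qquad \bar t_v=\text{the value of }t_v\text{ at time }\tau(\eta A_v),\qquad \zeta_v=\bar t_v/A_v-1.$$
For fictitious vertices set $A=\bar t=t$ and $\zeta=0$. We claim:

- (i) $-\sqrt\eta\le\zeta_v\le0.55\sqrt\eta$.
- (ii) $|t_v|\le A_v/\eta$ up to time $\tau(\eta^{10}A_v)$. In particular, $v$ is free before that time.
- (iii) $F_v\big([\tau(\eta A_v),\tau(\eta^{10}A_v))\big)\le C\eta A_v$.

The constant in (iii) will come from (12) alone, so it does not grow with the depth.

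Assume the claims for the ancestors of $v$, and write $\zeta=\zeta_{v^-}$. Then $A_v=b(1+\zeta)A_{v^-}\ge\eta^5A_{v^-}$. Roots have $A_v=1$, so $\eta^{10}A_v\ge\ell_H$ and all the times above exist. For the rest of this step, rescale so that $A_v=1$.

Before $\tau(\eta A_{v^-})$, the level exceeds $\eta^{-3}/2$, while the quantities in (8) are $O(1/\eta)$ by (ii). Hence no step occurs at $v$ before that time.

Let $I=[\tau(\eta A_{v^-}),\tau(\eta))$. This interval lies within the intervals in (iii) for both $v^-$ and $v^{--}$. At its start,
$$t_v=0,\qquad r_v^1=1,\qquad r_v^2=(1+\zeta)^{-1}+O(\eta)=1-\zeta+O(\eta).$$
During $I$, the ancestors move $r_v^1$ and $r_v^2$ by a total of $O(\eta)$. As long as $v$ is free, (11) bounds the total size of the steps at $v$ by $O(1)$. Thus $v$ stays free throughout $I$. At the end of $I$ we have $|r_v^i|\le2\eta$.

Let $m_1$ be the first time in $I$ at which $\min_ir_v^i\le0$, or the end of $I$ if there is no such time. Before $m_1$, all steps at $v$ are positive. We bound $t_v$ at time $m_1$ from both sides, and then show that it hardly moves afterwards.

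*Upper bound.* A positive step on $f_v$ leaves $r_v^1+r_v^2\ge-O(\eta|a|)$. A positive step on $e_v^i$ leaves $r_v^i\ge-O(\eta|a|)$. Hence $r_v^1+r_v^2\ge-O(\eta)$ at time $m_1$. Positive steps at $v$ do not increase $r_v^1+r_v^2+2t_v$. So $t_v\le1-\zeta/2+O(\eta)$ at time $m_1$.

*Lower bound.* Let $m_2$ be the earlier of $m_1$ and the first time that some $e_v^i$ is selected. Up to $m_2$, each $r_v^i+t_v$ is constant up to $O(\eta)$. In particular, $|r_v^1-r_v^2|=|\zeta|+O(\eta)$.

If $m_2<m_1$, the selection of $e_v^i$ implies $\gamma=O(1)$ and
$$(r_v^1+r_v^2)/\sqrt2\le\max_ir_v^i+O(\eta).$$
This rearranges to $\min_ir_v^i\le|\zeta|/\sqrt2+O(\eta)$. The same inequality holds if $m_2=m_1$. Since $t_v$ does not decrease before $m_1$, at time $m_1$ we have
$$t_v\ge\min(1,1-\zeta)-|\zeta|/\sqrt2-O(\eta).$$

*After $m_1$.* Let $\Phi=\min_i|r_v^i|$ if the two components have the same sign, and $\Phi=0$ otherwise. This function is 1-Lipschitz in each component, and $\Phi=O(\eta)$ at time $m_1$. By the overshoot bounds above and their mirror images, a step on $e_v^i$ raises $\Phi$ by at most $O(\eta|a|)$. A step that moves $t_v$ by $\mu$ lowers $\Phi$ by at least
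$$\min(\mu,0.41\gamma)-O(\eta\mu)\ge\mu/2.$$
The ancestors raise $\Phi$ by $O(\eta)$ in total. So $t_v$ varies by $O(\eta)$ on the rest of $I$.

Together these estimates give
$$-\max(\zeta,0)-|\zeta|/\sqrt2-O(\eta)\le\zeta_v\le-\zeta/2+O(\eta).$$
For $\zeta\in[-\sqrt\eta,0.55\sqrt\eta]$, the left side is at least $-0.94\sqrt\eta-O(\eta)$, and the right side is at most $0.5\sqrt\eta+O(\eta)$. This proves (i).

On $[\tau(\eta),\tau(\eta^5))$ the parent is free or fictitious, so the second bound in (12) applies. On $[\tau(\eta^5),\tau(\eta^{10}))$ use the first bound. As long as $v$ is free, each gives variation at most $C\eta$. Thus $|t_v|$ stays $O(1)$, and $v$ does remain free. This proves (ii) and (iii), and completes the induction.

Since $\bar t_v\ne0$, part (a) follows.

**Step 4: persistence.** Let $\Gamma_m=\min_{k\le m}\gamma_k$ and $m_*=\tau(\eta^{10}A_v)\le\tau(\ell_H)$. By (i) and (iii), at time $m_*$ we have
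$$|t_v|\ge A_v/2\ge\eta^{-9}\Gamma_{m_*}\ge\ell.$$
Given $m>m_*$, let $m_0$ be the last time in $[m_*,m)$ at which $|t_v|\ge\eta^{-9}\Gamma_{m_0}$. Then $v$ is free at all steps strictly between $m_0$ and $m$.

Apply (9) and (10) at level $\Gamma_{m_0}$. By (10), step $m_0$ moves $t_v$ by at most $C\eta^{-6}\Gamma_{m_0}$. By the second line of (11), the later steps move it by at most $C(\eta^{-6}+\eta^{-4})\Gamma_{m_0}$. So at time $m$,
$$|t_v|\ge(\eta^{-9}-C\eta^{-6})\Gamma_{m_0}\ge\ell.$$
This proves (b). ∎

### Proof of Lemma 3

In a linear combination of the regressors, the $z_*$-component determines the coefficient of $X_*$. The $z_i$-components then determine the coefficients of the $\varphi_i$, and the remaining components determine the rest. These maps and their inverses have bounded norms, because $k\kappa^2=1/4$ and $\varsigma^2,\,1-2\rho^2\ge1/2$. This proves the claim on the spectrum.

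Until $X_*$ is selected, a step in one block $\{\varphi_i,e_i^1,e_i^2\}$ does not affect the correlations in another block. Write $\xi_i,\xi_*$ for the noise correlations of $\varphi_i,X_*$. The initial signal correlations are
$$\langle V^0,\varphi_i\rangle_n=\omega_i,\qquad \langle V^0,e_i^j\rangle_n=(b_j+\rho\nu)\omega_i+O(\kappa),\qquad \langle V^0,X_*\rangle_n=\kappa\nu\sum_{i=1}^k\omega_i.$$
The last identity uses $4k\kappa^2=1$.

By (6), for large $k$ the first step in block $i$ is on $\varphi_i$, and it has size $\nu(\omega_i+\xi_i)$. Since $\|\xi\|_\infty<1/(2k)$, these first steps occur in the order $i=k,k-1,\dots,1$.

After this step, the coefficient error of $\varphi_i$ is $-4\kappa-\nu\xi_i$. As long as neither $\varphi_i$ nor $X_*$ is selected afterwards,
$$\langle V^m,\varphi_i-\rho(e_i^1+e_i^2)\rangle_n=(1-2\rho^2)(-4\kappa-\nu\xi_i)+\kappa=O(\kappa).$$
Hence $|\langle U^m,\varphi_i\rangle_n|\le2\rho\gamma_m+O(\kappa)$. As $2\rho<1$, the regressor $\varphi_i$ is not selected again while the level stays above $C\kappa$.

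During this period, if blocks $1,\dots,i_0$ are the untouched ones, then
$$|\langle U^m,X_*\rangle_n|=\Big|\kappa\nu\sum_{i\le i_0}\omega_i-\kappa\nu\sum_{i>i_0}\xi_i+\xi_*\Big|\le4\kappa,$$
because the alternating sum has modulus at most 2. By induction on $m$, the regressor $X_*$ is not selected before $\tau(C\kappa)$. ∎

## Appendix B. Proofs for Section 4

If all $\hat\Sigma_{jj}\le1.01$, a Gaussian union bound gives $\|\xi\|_\infty\le\lambda_n$ with conditional probability at least $1-2p^{-1/2}$. We also use the following consequence of Laurent and Massart (2000, Lemma 1):
$$\mathbb P(\chi_q^2>2q+3x)\le e^{-x}.\tag{13}$$

### Proof of Theorem 1

Take $\eta$ from Lemma 2 with $\Delta=2$. Let $H=\lfloor c_1\log N\rfloor$, with $c_1$ so small that $\ell_H\ge N^{-1/7}$ and $2^{H+1}\le N$ for large $N$. Take a forest of complete binary trees of depth $H$, with between $N$ and $2N$ vertices in total. Add a masking system with $k=\lfloor N^{1/3}\rfloor$.

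The two systems need at most $6N+3k+1\le n/2$ orthonormal vectors. Realize them in $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$, orthogonally to each other and to the constant vector, as the first columns of $X$.

The remaining columns have coefficient zero. Choose them as unit vectors orthogonal to both systems and to the constant vector, with sparse eigenvalues in $[1/2,2]$ up to order $\lceil cn/\log p\rceil$. Normalized Gaussian vectors in this subspace, whose dimension is at least $n/2-1$, have this property with positive probability (Baraniuk et al., 2008).

Thus A.2 and A.4 hold. For some $\theta\in(0,1/2]$,
$$|T|\le8N2^{-H}+3k+1\le N^{1-\theta}.$$

Since $\lambda_n\le2\sigma n^{-3/8}$, with probability tending to one we have $\|\xi\|_\infty<\min\{1/(2k),\eta\ell_H\}$. Up to time $\tau(\ell_H)$, the forest part of $V^m$ is then an $\eta$-run with levels $\max(\gamma_m,\ell_H)$. By Lemma 2, every $f_v$ is selected before $\tau(\ell_H)$. By Lemma 3, $X_*$ is not, because $C/\sqrt k<\ell_H$. This proves (a).

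If $X_*$ has not been selected, the first term of (4) is at least $\varsigma^2\ge1/2$, since no other column has a $z_*$-component. If it has been selected, then $\hat T^m$ contains the fixed set $S$ of all the $f_v$. The second term of (4) is then at least $\|P_S\varepsilon\|_{2,n}^2$, which exceeds $\sigma^2N/(2n)$ with probability tending to one. This proves (b).

A starting value supported on the remaining columns changes none of these arguments. ∎

### A maximal inequality

The path $\alpha^m$ depends on $X$, so we control $(\hat\Sigma-\Sigma)\alpha^m$ uniformly over paths.

**Lemma 4.** Suppose that A.5 holds, $p\ge n$, and $M\ge1$ is an integer with $M\log p\le cn$. Let $\delta=C\sqrt{M\log p/n}$. With probability at least $1-C/p$,
$$\sum_{j\in S}\max_{m\le t}\big((\hat\Sigma-\Sigma)v^m\big)_j^2\le\delta^2\max_{m\le t}\|v^m\|^2$$
for all sets $S$ with $|S|\le M$ and all sequences $v^0,\dots,v^t$ with $t\le M$, in which $v^0$ is $M$-sparse and consecutive vectors differ in at most one coordinate.

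*Proof.* Normalize so that $\max_m\|v^m\|=1$. The square root of the left side equals $\operatorname{tr}((\hat\Sigma-\Sigma)A')$ for some matrix
$$A=\sum_{j\in S}c_j\mathbf e_j(v^{m(j)})',\qquad \sum_jc_j^2\le1.$$
This matrix has Frobenius norm at most one. For fixed $A$ and $0<x\le1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and $\lambda_{\max}(\Sigma)\le B$ give
$$\mathbb P\big(|\operatorname{tr}((\hat\Sigma-\Sigma)A')|>x\big)\le2e^{-cnx^2}.\tag{14}$$

There are at most $p^{CM}$ choices for $S$, the times $m(j)$, the initial support and the changed coordinates. Given these, $A$ is described by at most $3M$ numbers in $[-1,1]$, and each nonzero entry is a product of two of them. Divide the parameter cube into cells of side $p^{-4}$, and pick one admissible point from each cell that contains one. This yields $p^{CM}$ matrices that approximate every $A$ within $2p^{-2}$ in entrywise $\ell_1$ norm.

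Apply (14) to these matrices with $x=\delta/2$. By (14), all entries of $\hat\Sigma-\Sigma$ are also at most one in modulus with the required probability. The approximation error is then at most $2p^{-2}\le\delta/2$. ∎

### Proof of Theorem 2

Let $N=sL^D$ and $\ell_k=2^{k+2}\lambda_n$. Let $k_0\ge1$ be the smallest integer with $\ell_{k_0}\ge\|\beta\|_\infty$, so that $k_0\le2L$. Put $\tau_{k_0}=0$, and $\tau_k=\tau(\ell_k)$ for $0\le k<k_0$. For $1\le l\le k_0$, *epoch $l$* consists of the steps $\tau_l\le m<\tau_{l-1}$. In this epoch, $\gamma_m>\ell_l/2\ge4\lambda_n$.

We prove by downward induction that
$$\|\alpha^{\tau_k}\|^2\le C_*N\ell_k^2\qquad(0\le k\le k_0)\tag{15}$$
for a constant $C_*\ge1$. Until the induction is complete, $C$ does not depend on $C_*$.

Take $M=\lceil C_1C_*NL\rceil$ in Lemma 4, with $C_1$ large. For small enough $c_0$, the sample size condition gives
$$\delta C_*L^{2D+1}\le1/(100B).\tag{16}$$
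Work on the event that Lemma 4 holds, $\|\xi\|_\infty\le\lambda_n$, and $0.99\sigma\le\|\varepsilon\|_{2,n}\le1.01\sigma$. On this event (1) holds, and $\|Xv\|_{2,n}\asymp\|v\|$ for all $M$-sparse $v$.

For $z\in\mathbb R^p$, write $K[z]_i=\sum_je^{-2\vartheta d(i,j)}z_j^2$. Subadditivity of $\min(1,\cdot)$ and the volume bound in A.5 give
$$\sum_i\min\{1,K[z]_i/\ell^2\}\le C\sum_{j:\,z_j\ne0}\log^D(e+|z_j|/\ell).\tag{17}$$

Inequality (15) holds for $k=k_0$. Fix $k\geq1$ and assume it for all indices $l\ge k$.

**Step 1: the length of an epoch.** Apply (1) and (2) successively to the epochs $l=k_0,\dots,k$. Each has at most $CC_*N$ steps, so $s+\tau_{k-1}\le M$. Moreover,
$$\sum_{m\text{ in epoch }l}|a_m|\le CC_*N\ell_l,\qquad \max_{\tau_l\le m\le\tau_{l-1}}\|\alpha^m\|^2\le CC_*N\ell_l^2.\tag{18}$$

**Step 2: sampling error affects few variables.** Form the vector with entries
$$\max_{\tau_l\le m\le\tau_{l-1}}|((\hat\Sigma-\Sigma)\alpha^m)_j|.$$
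Let $\bar h^l$ retain its $M$ largest entries. By Lemma 4 and (18),
$$\|\bar h^l\|^2\le C\delta^2C_*N\ell_l^2.$$
Every other entry is at most $\|\bar h^l\|/\sqrt M\le\delta\ell_l$. Hence $|h^m|\le\lambda_n+\delta\ell_l+\bar h^l$ for $\tau_l\le m\le\tau_{l-1}$.

At these times, the identity $\alpha^m=\Sigma^{-1}(g^m-h^m)$, Lemma 1 and (16) give
$$|\alpha^m|\le C(\gamma_m+\ell_l)+\chi^l,\qquad\text{where }\chi^l=|\Sigma^{-1}|\bar h^l\text{ and }\|\chi^l\|^2\le Cs\ell_l^2.\tag{19}$$

Put $\psi^l=Q\bar h^l$ and $J_l=\{j:\psi_j^l>\ell_l/20\}$. For a step on $j$ in epoch $l$, the braces in (5) are at least
$$0.3\gamma_m-2\psi_j^l\ge0.1\gamma_m-2\psi_j^l\,1\{j\in J_l\}.$$
So local energy is created only by steps in $J_l$. Define $z^l\ge0$ by
$$(z_j^l)^2=2\psi_j^l\,1\{j\in J_l\}\sum_{m\text{ in epoch }l,\ j^m=j}|a_m|,$$
and let $Z_i=\sum_{l\ge k}K[z^l]_i$. Summing (5) over all steps before $\tau_{k-1}$ gives
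$$(\alpha_i^{\tau_{k-1}})^2+\sum_{m<\tau_{k-1},\ j^m=i}|a_m|\gamma_m\le C\big(K[\beta]_i+Z_i\big).\tag{20}$$

Since $\|\psi^l\|\le1.01\|\bar h^l\|$, we have
$$|J_l|\le C\delta^2C_*N,\qquad \sum_{j\in J_l}\psi_j^l\le20\|\psi^l\|^2/\ell_l\le C\delta^2C_*N\ell_l.$$
The Cauchy–Schwarz inequality and (18) then give $\|z^l\|_1\le C\delta C_*N\ell_l$. Also, $\log^D(e+x/\ell_0)\le CL^D(1+x/\ell_l)$ for $x\ge0$. Therefore (17) and (16) imply
$$\sum_i\min\{1,Z_i/\ell_0^2\}\le CL^D\sum_{l\ge k}\big(|J_l|+\|z^l\|_1/\ell_l\big)\le C\delta C_*L^{D+1}N\le Cs.\tag{21}$$

**Step 3: closing the induction.** At time $\tau_{k-1}$, the bounds (19) and (20) give
$$\alpha_i^2\le C\min\{\ell_{k-1}^2,\,K[\beta]_i+Z_i\}+2(\chi_i^k)^2.$$
Sum over $i$, using (17) and (21). This yields $\|\alpha^{\tau_{k-1}}\|^2\le CN\ell_{k-1}^2$. Choosing $C_*\ge C$ proves (15).

**Step 4: the stopping time.** For small $c_0$, (15) gives $\|U^{\tau_0}\|_{2,n}\ge0.98\sigma$. Since $\gamma_{\tau_0}\le8\sigma\sqrt{\log p/n}$ and $c_u\ge100$, we have $\hat m\le\tau_0$.

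If $\hat m$ lies in epoch $l$, then (3) and (18) give
$$\ell_l/2<\gamma_{\hat m}\le C\lambda_n+C\sqrt{N\log p/n}\,\ell_l\le C\lambda_n+\ell_l/4.$$
Thus $\ell_l+\gamma_{\hat m}\le C\lambda_n$. If $\hat m=\tau_0$, the same holds with $l=1$. Now (18) proves the bound on $\|V^{\hat m}\|_{2,n}^2$.

**Step 5: the refit.** For $j\in T\setminus\hat T^{\hat m}$ we have $\beta_j=\alpha_j^{\hat m}$. By (19), the first term of (4) is therefore at most
$$C\sum_{j\in T\setminus\hat T^{\hat m}}\beta_j^2\le Cs\lambda_n^2.$$

By (20) with $k=1$, every selected variable $i$ satisfies $K[\beta]_i+Z_i\ge2c\ell_0^2$. Hence $\hat T^{\hat m}\subset S_0\cup S_1$, where
$$S_0=\{i:K[\beta]_i\ge c\ell_0^2\},\qquad S_1=\{i:Z_i\ge c\ell_0^2\}.$$
The set $S_0$ is nonrandom and has at most $CN$ elements, by (17). The set $S_1$ has at most $Cs$ elements, by (21).

Condition on $X$ and apply (13) to each of the at most $p^{Cs}$ possible sets $S_1$. Outside an event of probability $1/p$, the second term of (4) is at most $C\sigma^2(N+s\log p)/n$. ∎

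### Proof of Theorem 3

**Construction.** Let $H=\lfloor\theta\log n\rfloor$. Take breadth-first spanning trees of $\lfloor(s-1)/(\Delta+2)\rfloor$ disjoint balls of radius $H$ in $G$. This forest has $N\asymp s\operatorname{vol}(H)$ vertices. Realize its forest system with independent standard normal variables as the orthonormal vectors.

All other regressors are independent standard normal variables, placed at other vertices. One of them, the *weak regressor*, has coefficient $n^{-1/4}$. The rest have coefficient zero.

Since $N\le n^\theta(\Delta+1)^H$, we can choose $\theta$ so small that, for large $n$,
$$\max(N,\log p)\le n^{1/10},\qquad \ell_H\ge n^{-1/5},\qquad \log(3N)\le(\eta/32)^2\log p.$$
Put $\ell=\lambda_n/8$. The following statements hold with probability tending to one.

1. $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le C\lambda_n$, $\|\xi\|_\infty\le\lambda_n$ and $\|\varepsilon\|_{2,n}\ge0.9$.
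2. $|\xi_j|\le2\sqrt{\log(3N)/n}\le\eta\ell/4$ for every forest regressor.
3. $\|P_S\varepsilon\|_{2,n}^2\le2|S|\lambda_n^2$ for all sets $S$.
4. $\|P_S\varepsilon\|_{2,n}^2\ge N/(2n)$ for the set $S$ of all the $f_v$.
5. $\|X'U/n\|_\infty\ge\lambda_n\|U\|_{2,n}/4$ for all $U\in\mathbb R^n$.

Statements 1–4 follow from (13), (14), Gaussian tails and the law of large numbers.

Statement 5 is the quotient property of Gaussian matrices (see Wojtaszczyk, 2010). To check it, fix a Euclidean unit vector $w$. Each of at least $p/2$ independent columns satisfies $|X_j'w|\ge\sqrt{(\log p)/2}$ with probability at least $p^{-1/3}$. So all of them fail with probability at most $\exp(-p^{2/3}/2)$. Since $p\ge n^2$, we can take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. As $\|X_j\|\le2\sqrt n$, it follows that $\max_j|X_j'w|\ge\frac12\sqrt{\log p}$ for all unit vectors $w$.

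**Reduction to Lemma 2.** Let $C_2\geq8$ be a large constant. Let $\bar m$ be the first time at which $\gamma_m\le\ell$ or $|\hat T^m|\ge C_2N$.

For any $q$-sparse vector $\alpha$, the inequality $\|\alpha\|^2/B\le\|\alpha\|_1\|\Sigma\alpha\|_\infty$ implies
$$\|\alpha\|_1\le\sqrt q\,\|\alpha\|\le Bq\|\Sigma\alpha\|_\infty.\tag{22}$$
For $m\le\bar m$, the vector $\alpha^m$ is $O(N)$-sparse. Since $N\lambda_n\to0$, statement 1 and (22) give $\|(\hat\Sigma-\Sigma)\alpha^m\|_\infty=o(\|\Sigma\alpha^m\|_\infty)$, uniformly in $m\le\bar m$. Consequently,
$$\|\Sigma\alpha^m\|_\infty\le2(\gamma_m+\lambda_n),\qquad \|(\hat\Sigma-\Sigma)\alpha^m\|_\infty=o(\max(\gamma_m,\ell)).\tag{23}$$
Likewise, $\|Xv\|_{2,n}\asymp\|v\|$ for $O(N)$-sparse $v$. By statement 2 and (23), the forest part of the population residual is an $\eta$-run up to time $\bar m$, with levels $\max(\gamma_m,\ell)$.

Put $\tau=\tau(4\lambda_n)$. By (23), no irrelevant regressor outside the forest is selected before $\min(\tau,\bar m)$. Therefore $\tau(\ell_H)\le\tau\le\bar m$ and $|\hat T^\tau|\le3N+1$. Since $n^{-1/4}=o(\ell_H)$, the weak regressor is not selected before $\tau(\ell_H)$.

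**Post-BA.** For $m\le\tau(\ell_H)$, the vector $\tilde\beta^m-\beta$ is $(3N+1)$-sparse and has norm at least $n^{-1/4}$. So $R_m\ge cn^{-1/2}\ge N/n$. For larger $m$, Lemma 2(a), (4) and statement 4 give $R_m\ge N/(2n)$.

**BA.** On $[\tau(\ell_H),\bar m]$, Lemma 2(b) gives $\|\alpha^m\|^2\ge N\ell^2$. Hence $\|V^m\|_{2,n}^2\ge cN\lambda_n^2$. By (2), this bound extends to all earlier times.

It remains to treat $m>\bar m$. Suppose first that $\gamma_k\le\ell$ for some $k\le m$. Statement 5 then gives $\|U^m\|_{2,n}\le\|U^k\|_{2,n}\le1/2$. Hence $\|V^m\|_{2,n}\ge0.4$, which suffices.

Otherwise $q:=|\hat T^m|\ge C_2N$, and at least $q/2$ steps have occurred since time $\tau$. Each lowered $\|U\|_{2,n}^2$ by at least $c\lambda_n^2$. By (22) and (23),
$$\|U^\tau\|_{2,n}^2-\|\varepsilon\|_{2,n}^2=\|V^\tau\|_{2,n}^2+2\xi'\alpha^\tau\le CN\lambda_n^2,$$
where $C$ does not depend on $C_2$. For large $C_2$, statement 3 applied to $T\cup\hat T^m$ now gives
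$$cq\lambda_n^2\le\|\varepsilon\|_{2,n}^2-\|U^m\|_{2,n}^2\le2|\langle\varepsilon,V^m\rangle_n|\le4\sqrt q\,\lambda_n\|V^m\|_{2,n}.$$
Thus $\|V^m\|_{2,n}^2\ge cq\lambda_n^2\ge cN\lambda_n^2$. ∎

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* 34.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.

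Champion, M., Cierco-Ayrolles, C., Gadat, S. and Vignes, M. (2014). Sparse regression and support recovery with $L_2$-Boosting algorithms. *J. Statist. Plann. Inference* 155.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.

Gribonval, R. and Vandergheynst, P. (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Trans. Inform. Theory* 52.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Ann. Statist.* 48.

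Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statist. Sinica* 21.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C* 7.

Klusowski, J. and Siegel, J. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Kueck, J., Luo, Y., Spindler, M. and Wang, Z. (2023). Estimation and inference of treatment effects with $L_2$-Boosting in high-dimensional settings. *J. Econometrics* 234.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Livshitz, E. and Temlyakov, V. (2003). Two lower estimates in greedy approximation. *Constr. Approx.* 19.

Luo, Y., Spindler, M. and Kueck, J. (2016). High-dimensional $L_2$-Boosting: rate of convergence. arXiv:1602.08927. We refer to the revision whose Section 4.3 treats post-$L_2$Boosting.

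Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Stankewitz, B. (2022). Early stopping for $L^2$-boosting in high-dimensional linear models. arXiv:2210.07850.

Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

Vogt, M. (2018). On the differences between $L_2$-Boosting and the Lasso. arXiv:1812.05421.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.

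Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57.
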